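# Empirical Error Estimates for Graph-Structured Regression Need $n^2\log n$ Sampled Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effective-resistance sampling approximates any graph on $n$ vertices with $O(n\log n)$ edges, and the sampled edges can be reused to estimate the error of downstream computations. We determine how many edges this second task requires when the computation is graph-structured regression and the error is measured in the Euclidean norm. The answer is of order $n^2\log n$, which exceeds the number of edges in a complete graph. With $N$ sampled edges, every error estimate that has valid coverage must be too large on some graph by a factor of order $\sqrt{n^2\log(N/n)/N}$. The double bootstrap of Wang and Lopes (2025) errs in the other direction: its coverage probability can tend to zero whenever $n\log n\ll N\ll n^2$. Conversely, if $N\gg n^2\log n$, then the ordinary bootstrap estimates the error quantiles within a factor $1+o(1)$, for all graphs, responses and tuning parameters. The converse rests on a sharp inequality for the influence of a single edge.

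## 1 INTRODUCTION

Graph-structured regression smooths a vector of observations along the edges of a graph. When the graph is dense, the computation can be accelerated by keeping only a random sample of its edges (Sadhanala et al., 2016; Calandriello et al., 2018). The user then needs to know how far the computed solution is from the exact one.

Wang and Lopes (2025) proposed answering such questions by bootstrapping the sampled edges. For the Frobenius error of the Laplacian under edge-weight sampling, they proved that their method has the right coverage once the sample size $N$ is of larger order than the number of vertices $n$, provided that no vertex dominates the degrees. They applied the same method to the regression error, with good experimental results but no guarantee. This raises the question of whether their method, or any other, can estimate the regression error on all graphs at a sample size where sparsification is useful.

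We show that no method can, and we locate the threshold.

**(1)** If $N=o(n^2\log n)$, then the quantiles of the regression error cannot be estimated within any constant factor, even under exact effective-resistance sampling.

**(2)** On a graph with two clusters, the method of Wang and Lopes has coverage tending to zero for all $n\log n\ll N\ll n^2$.

**(3)** If $N\gg n^2\log n$, then the ordinary bootstrap estimates these quantiles within a factor $1+o(1)$ on every graph. Thus the lower bound is sharp, including its logarithm.

**Preliminaries.** Let $G=(V,E,w)$ be a connected graph with $V=\{1,\dots,n\}$ and positive weights. For an arbitrarily oriented edge $e=\{a,b\}$, let $\delta_e=\mathbf 1_a-\mathbf 1_b$. The Laplacian is $L=\sum_e w_e\delta_e\delta_e^\top$. The effective resistance of $e$ is $R_e=\delta_e^\top L^+\delta_e$, and its *leverage* is $\ell_e=w_eR_e$. The leverages sum to $n-1$.

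Given edge probabilities $p_e$, let $Q_1,\dots,Q_N$ be i.i.d. matrices that equal $(w_e/p_e)\delta_e\delta_e^\top$ with probability $p_e$. The sparsified graph $\hat G$ has Laplacian $\hat L=\frac1N\sum_i Q_i$. We speak of *$\kappa$-ER sampling* if
$$\kappa^{-1}\le (n-1)p_e/\ell_e\le\kappa\qquad\text{for all }e\in E,$$
and of *ER sampling* if $\kappa=1$. Under these schemes, $\hat L$ approximates $L$ spectrally within a factor $1+o(1)$ as soon as $N\gg n\log n$ (Spielman and Srivastava, 2011). Edge-weight sampling has no such guarantee, since it can miss a light bridge at any sample size.

**Problem setting.** For a response $y\in\mathbb R^n$ and a tuning parameter $\tau>0$, the regression estimate is
$$r(L)=\operatorname{argmin}_{\beta}\big\{\|y-\beta\|^2+\tau\beta^\top L\beta\big\}=(I+\tau L)^{-1}y.$$
The error is $\psi=\|r(\hat L)-r(L)\|$, and $q_{1-\alpha}$ is its $(1-\alpha)$-quantile for a fixed $\alpha\in(0,1)$. An *error estimate* is any function $\hat q$ of $(Q_1,\dots,Q_N,y,\tau)$. It may be randomized, and its computational cost is unrestricted.

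**Related work and novelty.** Apart from Wang and Lopes (2025), the closest works are those of Lopes et al. (2018) on sketched least squares and Narahara et al. (2026) on sketched ridge regression. Both justify bootstrap error estimates when the number of coefficients is fixed, whereas here it is $n$. Sadhanala et al. (2016) and Calandriello et al. (2018) give a priori bounds for sparsified regression, which need not be close to $q_{1-\alpha}$. Recent central limit theorems over rectangles (Chernozhukov et al., 2026; Lopes and Masini, 2026) bear on the cut intervals of Wang and Lopes, but they concern sample averages under moment assumptions. Our statistic is nonlinear, and the main difficulty is to prove the moment condition for all graphs. We know of no earlier lower bound for this problem, and no earlier consistency result that is uniform over graphs.

Several of our tools are classical. Hiding a rare but influential observation goes back to Bahadur and Savage (1956). Lemma E.1 is a version of the divisible sandpile of Levine and Peres (2009), which we use in the way that harmonic analysis uses the Calderón–Zygmund decomposition. Lemma E.3 counts eigenvalues with a regularized determinant, as in Demuth et al. (2015). A different logarithmic inequality for electrical flows on arbitrary graphs was proved by Schild et al. (2018).

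**Notation and terminology.** The symbol $\|\cdot\|$ is the Euclidean norm, $\mathbf 1_U$ is the indicator of $U\subset V$, and $\preceq$ is the positive semidefinite order. We write $a_n\ll b_n$ for $a_n/b_n\to0$. The empirical $(1-\alpha)$-quantile of a list is $\operatorname{quantile}(\,\cdot\,;1-\alpha)$.

## 2 METHODS

### 2.1 Bootstrap estimates

A *resample* of a list of $N$ matrices consists of $N$ draws from it with replacement. The estimate $\hat q^{\,\rm dbl}_{1-\alpha}$ below is that of Wang and Lopes (2025, Algorithm 1). The ordinary bootstrap estimate $\hat q_{1-\alpha}$ uses only their outer loop.

**Algorithm 1** (Ordinary and double bootstrap)

For $j=1,\dots,B$:

- Resample $Q_1,\dots,Q_N$, let $\hat L_j^*$ be the average, and put $\psi_j^*=\|r(\hat L_j^*)-r(\hat L)\|$.
- For $j'=1,\dots,B$, resample the $j$th resample, let $\hat L^{**}_{jj'}$ be the average, and put $\psi^{**}_{jj'}=\|r(\hat L^{**}_{jj'})-r(\hat L_j^*)\|$.
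- Let $\hat\mu_j^*$ and $\hat\sigma_j^*$ be the mean and standard deviation of $\psi^{**}_{j1},\dots,\psi^{**}_{jB}$. Put $\zeta_j^*=(\psi_j^*-\hat\mu_j^*)/\hat\sigma_j^*$, or $\zeta_j^*=0$ if $\hat\sigma_j^*=0$.

**Output:** With $\hat\mu$ and $\hat\sigma$ the mean and standard deviation of $\psi_1^*,\dots,\psi_B^*$,
$$\hat q_{1-\alpha}=\operatorname{quantile}(\psi^*_1,\dots,\psi^*_B;1-\alpha),\qquad \hat q^{\,\rm dbl}_{1-\alpha}=\hat\mu+\hat\sigma\operatorname{quantile}(\zeta^*_1,\dots,\zeta^*_B;1-\alpha).$$

### 2.2 Hiding an edge

Our lower bounds add an edge that is unlikely to be sampled. This alone does not hide it. Under ER sampling, each matrix $Q_i=(n-1)\delta_e\delta_e^\top/R_e$ reveals an effective resistance exactly, and a new edge changes the resistances of other edges. The following construction cancels that change.

**Construction 1** (Hidden edge)

**Input:** A number $\lambda\in(0,1)$, and a connected graph $G_0$ in which vertices $a,b$ are joined by a path of $m\ge2$ bridges of weight 1.

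- Put $\gamma=\lambda/m$, and lower the weight of each path edge to $1-\gamma$.
- Add the edge $\{a,b\}$ with weight $\omega=\gamma(1-\gamma)/(1-\lambda)$.

**Output:** The resulting graph $G_1$.

Every edge of $G_0$ has the same effective resistance in both graphs (Lemma B.1).

## 3 THEORETICAL RESULTS

**Setting for theoretical results.** In asymptotic statements, $n\to\infty$, and the graph, $y$, $N$ and $B$ may depend on $n$. The numbers $\alpha$ and $\kappa$ are fixed. We write $\mathbf P_0$ and $\mathbf P_1$ for probability when the true graph is $G_0$ or $G_1$, with $\psi$ always referring to the true graph. The proofs are in Appendices B–E.

**A lower bound for all error estimates.** Define
$$\Lambda=\sqrt{\frac{n^2\log(N/n)}{N}}.$$

**Theorem 1.** *Fix $\tau>0$ and $\epsilon\in(0,1/3)$. There are constants $c,C>0$, depending only on $\epsilon$, such that the following holds whenever $n\ge C$ and $Cn\le N\le n^3$. There are graphs $G_0,G_1$ with $n$ vertices and at least $n^2/9$ edges, a vector $y$, and a number $t>0$, such that under ER sampling the two laws of $(Q_1,\dots,Q_N)$ are within $\epsilon$ in total variation, while*
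$$\mathbf P_0(\psi\le t)\ge1-\epsilon,\qquad \mathbf P_1\big(\psi\ge(c\Lambda-1)t\big)\ge1-2\epsilon .$$
*Consequently, if $\epsilon\le\alpha$, then every error estimate $\hat q\ge0$ with $\mathbf P_1(\psi\le\hat q)\ge1-\alpha$ satisfies*
$$\mathbf P_0\big(\hat q\ge(c\Lambda-1)\,q_{1-\alpha}\big)\ge1-\alpha-3\epsilon .$$

**Remarks.** At the usual sample size $N\asymp n\log n$, a valid error estimate must therefore overshoot by a factor $n^{1/2-o(1)}$. This holds even for an estimate designed for these two graphs. The graph $G_0$ is a path attached to a clique, with equal weights. The logarithm in $\Lambda$ comes from letting $r(L)$ decay logarithmically along the path.

**Failure of the double bootstrap.** Theorem 1 forces every method to be too large on one graph or too small on another. The bootstrap estimates can be too small.

**Theorem 2.** *Let $\tau=1$, $n\log n\ll N\ll n^2$, and $2\le B\le n$. For large $n$ there are graphs with at least $n^2/5$ edges, and vectors $y$, such that under ER sampling both $\hat q^{\,\rm dbl}_{1-\alpha}/\psi$ and $\hat q_{1-\alpha}/\psi$ tend to $0$ in probability. In particular,*
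$$\mathbf P\big(\psi\le\hat q^{\,\rm dbl}_{1-\alpha}\big)\to0 .$$

**Remarks.** The graph consists of two cliques joined by a bridge, together with one outlying vertex that has a faint edge to the opposite clique. The vector $y$ is a cluster indicator except at two vertices. The failure occurs although $\hat L$ is a $(1+o(1))$-spectral approximation of $L$. It does not conflict with the theorems of Wang and Lopes, which concern other error measures.

**A matching upper bound.** The next result allows arbitrary weights, degrees and spectral gaps.

**Theorem 3.** *Consider any sequence of connected graphs, nonconstant vectors $y$, and parameters $\tau=\tau_n>0$, under $\kappa$-ER sampling. If $N\gg n^2\log n$ and $B\to\infty$, then*
$$\hat q_{1-\alpha}/q_{1-\alpha}\to1\quad\text{in probability.}$$
*In particular, $\liminf\mathbf P(\psi\le(1+\epsilon)\hat q_{1-\alpha})\ge1-\alpha$ for every $\epsilon>0$.*

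**Remarks.** Theorems 1 and 3 identify the threshold. Suppose that $n\ll N\ll n^2\log n$, so that $\Lambda\to\infty$. For small $\epsilon$, Theorem 1 gives $q_{1-\alpha}\le t$ on $G_0$ and $q_{1-\alpha}\ge(c\Lambda-1)t$ on $G_1$. The samples are within $\epsilon<1/3$ in total variation, so no estimate can be within a constant factor of $q_{1-\alpha}$ with probability $2/3$ on both graphs.

Theorem 3 does not depend on every edge being sampled. Since weights are arbitrary, many edges may be missed however large $N$ is.

**The influence of one edge.** To first order, the sample $Q_1$ affects $r(\hat L)$ through the random vector $X$ below, whose total variance we call $\sigma^2$:
$$X=\tau(I+\tau L)^{-1}Q_1\,r(L),\qquad \sigma^2=\mathbf E\|X-\mathbf EX\|^2 .$$

**Theorem 4.** *There is a constant $C$, depending only on $\kappa$, such that for every connected graph with $n\ge C$ vertices, all $y$ and $\tau$, and every $\kappa$-ER sampling scheme,*
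$$\mathbf E\|X\|^2\le C\sigma^2\qquad\text{and}\qquad \|X\|^2\le C\,n^2\log n\cdot\sigma^2\quad\text{almost surely.}$$

**Remarks.** When $N\gg n^2\log n$, the effect $\|X\|/N$ of any one sampled edge is thus negligible compared with the overall fluctuation $\sigma/\sqrt N$. The order $n^2\log n$ is attained by the graphs of Theorem 1, as noted in Appendix B.

## 4 CONCLUSION

For graph-structured regression, estimating the sparsification error on all graphs takes $n$ times as many samples as building a spectral sparsifier. Hence a guarantee at useful sample sizes must restrict the graph or the response, change the norm, or allow further access to $G$. This is a worst-case conclusion, and it is compatible with good performance on typical data.

We have not shown that the factor $\Lambda$ is attainable below the threshold. Above the threshold, we have not analyzed the double bootstrap or shown that the factor $1+\epsilon$ in the coverage statement can be removed.

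## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Calandriello, D., Koutis, I., Lazaric, A. and Valko, M. (2018). Improved large-scale graph learning through ridge spectral sparsification. *ICML*.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Demuth, M., Hanauska, F., Hansmann, M. and Katriel, G. (2015). Estimating the number of eigenvalues of linear operators on Banach spaces. *J. Funct. Anal.* 268.

Levine, L. and Peres, Y. (2009). Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Anal.* 30.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

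Lopes, M. E., Wang, S. and Mahoney, M. W. (2018). Error estimation for randomized least-squares algorithms via the bootstrap. *ICML*.

Narahara, A., Kawashima, T. and Kanamori, T. (2026). Bootstrap error estimation and sketch-size selection for sketched ridge regression. arXiv:2608.15478.

Sadhanala, V., Wang, Y.-X. and Tibshirani, R. J. (2016). Graph sparsification approaches for Laplacian smoothing. *AISTATS*.

Schild, A., Rao, S. and Srivastava, N. (2018). Localization of electrical flows. *SODA*.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, S. and Lopes, M. E. (2025). Empirical error estimates for graph sparsification. *AISTATS*. arXiv:2503.08031.

# Supplementary material

Appendix A fixes conventions, Appendices B–E prove Theorems 1–4, and Appendix F states the background results.

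## A Notation and conventions in proofs

The constants in $\lesssim$ and $\asymp$ depend only on $\kappa$, and $n$ is taken to be sufficiently large. For a random vector $Z$, let $\|Z\|_{L^2}=(\mathbf E\|Z\|^2)^{1/2}$. Put $d=N/(n-1)$. For $F\subset E$, let $\ell(F)=\sum_{f\in F}\ell_f$. For $U\subset V$, let $\partial U$ be the set of edges with exactly one endpoint in $U$.

Multiplying the weights by a constant and dividing $\tau$ by it changes neither the sampling probabilities nor the regression estimates. We may therefore assign $\tau$ any value. We take $\tau=2n^2$ in Appendix B and $\tau=1$ afterwards. For any two Laplacians,
$$r(L')-r(L)=-\tau(I+\tau L')^{-1}(L'-L)\,r(L).\tag{1}$$

The matrix $K=(I+L)^{-1}$ is symmetric, with positive entries and unit row sums. For an edge $e=\{a,b\}$, define
$$h_e=L^+\delta_e,\qquad \phi_e=K\delta_e,\qquad D_e=\|\phi_e\|.$$
We use four elementary facts.

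**(A1)** By Kirchhoff's theorem, $\ell_e$ is the probability that $e$ belongs to a weighted random spanning tree. Hence the edges inside a nonempty set $U$ have total leverage at most $|U|-1$. Applying this to the complement, the edges that meet a set $U\ne V$ have total leverage at least $|U|$.

**(A2)** The vectors $h_e$ and $\phi_e$ sum to zero. By the maximum principle, each is largest at $a$ and smallest at $b$. Thus the range of $h_e$ has length $R_e$, and $\|\phi_e\|_\infty\le\delta_e^\top K\delta_e\le R_e$. Since $K^2\preceq K\preceq I$, it follows that
$$D_e^2\le\min\{nR_e^2,\ R_e,\ 2\}.$$

**(A3)** If $v\in\mathbb R^n$ and $U$ is a level set $\{v>t\}$ or $\{v\ge t\}$, then $\sum_{f\in\partial U}w_f|\delta_f^\top v|=\mathbf 1_U^\top Lv$.

**(A4)** Resampling is edge sampling from $\hat G$, with the same ratios $w_e/p_e$ as before. If $L/2\preceq\hat L\preceq2L$, then resistances change by at most a factor 2, so resampling is $2\kappa$-ER sampling from $\hat G$.

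## B Proof of Theorem 1

Let $m=\lfloor n/2\rfloor$. Let $G_0$ consist of the path $1,2,\dots,m+1$ and a clique on $\{m+1,\dots,n\}$, with unit weights. Obtain $G_1$ from Construction 1 with $a=1$, $b=m+1$ and $\lambda=\epsilon/d$. Lemma B.1 below gives the total variation bound. Let $L_0,L_1$ be the two Laplacians, write $[j]=\{1,\dots,j\}$, and put
$$k=\min\{\lfloor d\rfloor,m\},\qquad H=\sum_{j\le k}\frac1j,\qquad r=\sum_{j\le k}\frac{\mathbf 1_{[j]}}j,\qquad y=(I+\tau L_0)r .$$
Then $r(L_0)=r$ and $\|r\|\le2\sqrt k$. Also $H\gtrsim\log(N/n)$, because $N\le n^3$.

*The error on $G_0$.* Let $\hat w_j=1+\xi_j$ be the sampled weight of the edge $\{j,j+1\}$. This is the only edge leaving $[j]$. Hence, if $\hat w_1,\dots,\hat w_k>0$, then
$$(\hat L-L_0)r=\hat Lv,\qquad v=\sum_{j\le k}\frac{\xi_j}{\hat w_j}\frac{\mathbf 1_{[j]}}j .$$
The matrix $\tau(I+\tau\hat L)^{-1}\hat L$ is a contraction, so (1) gives $\psi\le\|v\|$.

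The variables $d\hat w_j$ are multinomial counts with mean $d$. Therefore $\mathbf E\xi_j^2\le1/d$, and $\mathbf E\xi_i\xi_j\le0$ for $i\ne j$. By the Chernoff bound, the event $\mathcal E=\{\min_{j\le k}\hat w_j\ge1/2\}$ fails with probability at most $de^{-d/8}$, which is at most $\epsilon/2$ when $C$ is large. Using $\xi_j/\hat w_j=\xi_j-\xi_j^2/\hat w_j$, we obtain
$$\mathbf E[\psi;\mathcal E]\le\Big\|\sum_{j\le k}\xi_j\frac{\mathbf 1_{[j]}}j\Big\|_{L^2}+2\sum_{j\le k}\frac{\mathbf E\xi_j^2}{\sqrt j}\le\sqrt{\frac Hd}+\frac{4\sqrt k}d\le5\sqrt{\frac Hd}.$$
Markov's inequality gives $\mathbf P_0(\psi\le t)\ge1-\epsilon$ for $t=10\epsilon^{-1}\sqrt{H/d}$.

*The error on $G_1$.* Let $e=\{a,b\}$. Since $r$ is constant on the clique and $\delta_e^\top r=H$, we have $L_1r=(1-\gamma)L_0r+\omega H\delta_e$. Rearranging,
$$(1-\gamma)(L_1-L_0)r=\omega H\delta_e-\gamma L_1r .$$
The nonzero Laplacian eigenvalues of a connected graph with unit weights are at least $n^{-2}$. As $L_1\succeq L_0/2$, those of $\tau L_1$ are at least 1. So (1) implies
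$$\|r(L_1)-r\|\ge\tfrac12\|L_1^+(L_1-L_0)r\|\ge\tfrac12\big(H\|\omega L_1^+\delta_e\|-\gamma\|r\|\big).$$
The potential $\omega L_1^+\delta_e$ decreases linearly along the path, and its total drop is the leverage $\lambda$ of $e$. Its norm is thus at least $\lambda\sqrt{m/12}$, whereas $\gamma\|r\|\le2\lambda/\sqrt m$. Hence $\|r(L_1)-r\|\gtrsim\lambda H\sqrt n\gtrsim\epsilon^2\Lambda t$.

The event $\{\|r(\hat L)-r\|\le t\}$ is determined by the sample, so it has $\mathbf P_1$-probability at least $1-2\epsilon$. On this event, $\|r(\hat L)-r(L_1)\|\ge(c\Lambda-1)t$.

Finally, coverage on $G_1$ implies $\mathbf P_1(\hat q\ge(c\Lambda-1)t)\ge1-\alpha-2\epsilon$. The same event has $\mathbf P_0$-probability at least $1-\alpha-3\epsilon$, and $q_{1-\alpha}\le t$ on $G_0$. ∎

This example also shows that Theorem 4 is sharp. Take $k=m$ and let $\lambda\to0$ in $G_1$. Then $\mathbf E\|X\|^2\le nH$ in the limit, while $\|X\|^2\gtrsim n^3H^2$ when $e$ is sampled.

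**Lemma B.1.** *In Construction 1, the new edge has leverage $\lambda$, and every edge of $G_0$ keeps its effective resistance. Under ER sampling, the two laws of $(Q_1,\dots,Q_N)$ are within $\lambda d$ in total variation.*

*Proof.* The path and the new edge form a cycle, which is a block of $G_1$. All other blocks are unchanged, and so are their resistances. The reciprocal weights around the cycle sum to $S=1/(\gamma(1-\gamma))$, and a cycle edge of weight $w$ has leverage $1-1/(wS)$. This equals $\lambda$ for the new edge. It equals $1-\gamma$ for a path edge, whose resistance is therefore still 1.

Each edge of $G_0$ thus produces the same matrix $Q_i$ in both graphs. The only change is that probability $\lambda/(n-1)$ moves from the path to the new edge. Summing over the $N$ draws gives the bound. ∎

## C Proof of Theorem 2

Let $G_0$ have unit weights, and consist of cliques $A,A'$ whose sizes differ by at most one, a bridge $g=\{o,b\}$ with $o\in A$ and $b\in A'$, and one further vertex $a$ joined to $o$. Put $r=\mathbf 1_{A\cup\{a\}}$ and $y=r+\delta_g$, so that $r(L_0)=r$.

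Apply Construction 1 to the path $a,o,b$ with $\lambda=\epsilon_n/d$, where $\epsilon_n=(N/n^2)^{1/4}\to0$. We claim that $G_1$ has the stated property.

By (1), $(I+L_1)(r(L_1)-r)=-(L_1-L_0)r$. Coordinate $a$ of the right side has absolute value $\omega\ge\lambda/2$, and row $a$ of $I+L_1$ has norm at most 3. Therefore
$$\|r(L_1)-r\|\ge\lambda/6\gg N^{-1/2}.$$
By Lemma B.1, it now suffices to show that $\|r(\hat L)-r\|$ and both bootstrap estimates are $O_{\mathbf P}(N^{-1/2})$ when the true graph is $G_0$.

*Reduction to counts.* Let $K=(I+L_0)^{-1}$ and $\rho=\|K\delta_g\|$. Deleting the two bridges increases $K$ in the semidefinite order, and for a clique of size $h$ the diagonal entries of this matrix are $2/(h+1)$. Thus $\rho^2\le\delta_g^\top K\delta_g\lesssim1/n$. Also, $r=Kr+K\delta_g$ gives $r^\top K\delta_g=1-\delta_g^\top K\delta_g\ge1/2$. So $\rho\asymp n^{-1/2}$, and $s:=\rho/\sqrt d\asymp N^{-1/2}$.

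Apply Lemma F.1 and (A4) at each level of sampling, with a union bound over the $1+B+B^2$ sampled Laplacians. This gives $\eta_n\to0$ and an event $\mathcal E$ of probability $1-o(1)$ on which each such Laplacian $\tilde L$ satisfies $(1-\eta_n)L_0\preceq\tilde L\preceq(1+\eta_n)L_0$. On $\mathcal E$,
$$\|(I+\tilde L)^{-1}\delta_g-K\delta_g\|\le2\eta_n(\delta_g^\top K\delta_g)^{1/2}\lesssim\eta_n\rho .$$
If $\tilde L$ contains $\tilde J$ copies of $g$, then (1) yields
$$r(\tilde L)-r=-(\tilde J/d-1)\big(K\delta_g+O(\eta_n\rho)\big).\tag{2}$$

*The bootstrap statistics.* Let $J,J^*,J^{**}$ be the counts of $g$ at three successive levels. Each is conditionally binomial, with mean $d$, $J$ and $J^*$ respectively. So the variables $(J-d)/\sqrt d$, $(J^*-J)/\sqrt d$ and $(J^{**}-J^*)/\sqrt d$ have second moments at most 1 and are asymptotically standard normal.

By (2), $\|r(\hat L)-r\|$, $\psi_j^*$ and $\psi_{jj'}^{**}$ have second moments $O(s^2)$ on $\mathcal E$. Markov's inequality shows that they, and also $\hat\mu$, $\hat\sigma$, $\hat\mu_1^*$ and $\hat q_{1-\alpha}$, are $O_{\mathbf P}(s)$.

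Equation (2) also shows that $(\psi_{11}^{**}-\psi_{12}^{**})/s$ converges in law to $|Z_1|-|Z_2|$ for independent standard normals $Z_1,Z_2$. This limit has no atom. We have
$$(\hat\sigma_1^*)^2=B^{-2}\sum_{j<j'}(\psi^{**}_{1j}-\psi^{**}_{1j'})^2 .$$
For any $\theta>0$, with probability at least $1-2\mathbf P(|\psi^{**}_{11}-\psi^{**}_{12}|\le\theta s)$, at least half of the summands exceed $\theta^2s^2$. In that case $\hat\sigma_1^*\ge\theta s/3$. Hence $\zeta_1^*=O_{\mathbf P}(1)$.

The $\zeta_j^*$ are identically distributed, so Markov's inequality shows that their empirical quantile is $O_{\mathbf P}(1)$ too. Thus $\hat q^{\,\rm dbl}_{1-\alpha}=O_{\mathbf P}(s)$. ∎

## D Proof of Theorem 3

This appendix uses Theorem 4, whose proof is independent of it. Write $r=r(L)$, $\hat r=r(\hat L)$, $\hat K=(I+\hat L)^{-1}$, and
$$X_i=KQ_ir,\qquad \hat X_i=\hat KQ_i\hat r,\qquad s=\sigma/\sqrt N .$$
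Since $y$ is nonconstant, $\mathbf EX_1=KLr\ne0$, and so $\sigma>0$ by Theorem 4. Let $\Sigma$ be the covariance matrix of $X_1$.

It suffices to show that every subsequence has a further subsequence along which the theorem holds. We may therefore assume that, for each $j$, the $j$th largest eigenvalue of $\Sigma/\sigma^2$ converges to some $\pi_j$. Then $\sum_j\pi_j\le1$. For independent standard normals $g_j$, define
$$W=1-\sum_j\pi_j+\sum_j\pi_jg_j^2 .$$
Either $W=1$, or $W$ has a continuous distribution with support $[1-\sum_j\pi_j,\infty)$. In both cases, its $(1-\alpha)$-quantile $w_\alpha$ is positive and unique.

By Theorem 4, $\|X_1-\mathbf EX_1\|^2/\sigma^2\lesssim n^2\log n=o(N)$. Lemmas D.2 and D.4 below then show that $\psi^2/s^2$ converges in law to $W$. Hence $q_{1-\alpha}^2/s^2\to w_\alpha$.

Let $\hat\Sigma$ be the sample covariance matrix of the $\hat X_i$. We claim that, in probability,
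$$\operatorname{tr}(\hat\Sigma)/\sigma^2\to1,\qquad\|\hat\Sigma-\Sigma\|_F/\sigma^2\to0.\tag{3}$$
For the sample covariance of the $X_i$, this follows from Chebyshev's inequality, because $\mathbf E\|X_1-\mathbf EX_1\|^4=o(N\sigma^4)$. By Lemma D.3 and Cauchy–Schwarz, replacing $X_i$ by $\hat X_i$ changes the sample covariance by $o_{\mathbf P}(\sigma^2)$ in nuclear norm. This proves (3).

Pass to a subsequence along which, almost surely, (3) holds and eventually $L/2\preceq\hat L\preceq2L$. Condition on the samples. By (A4), Theorem 4 and Lemma D.2 apply to $\hat G$ with $2\kappa$ in place of $\kappa$. The role of $X_1$ is played by a uniform draw from the $\hat X_i$, whose covariance is $\hat\Sigma$.

By (3) and Lemma D.4, the conditional law of $(\psi_1^*)^2/s^2$ converges to that of $W$. Since $B\to\infty$, we get $\hat q_{1-\alpha}^2/s^2\to w_\alpha$ in probability. ∎

### D.1 Linearization

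**Lemma D.1.** *Let $L'\succeq L/2$ be a Laplacian on $E$ with weights $w'_f\ge\theta w_f$, and put $K'=(I+L')^{-1}$. Then $\|K'Q_1\|_{\rm op}\lesssim n^{3/2}$ and $0\le\operatorname{tr}(K'Q_1)\lesssim n$. Moreover, for all $v\in\mathbb R^n$,*
$$\mathbf E\|K'Q_1v\|^2\lesssim n^2\|v\|^2/\theta .$$

*Proof.* By (A2), $\|K'\delta_f\|_\infty\le\delta_f^\top K'\delta_f\le2R_f$. Also $w_f/p_f\lesssim n/R_f$. This gives the first two claims, as well as
$$\mathbf E\|K'Q_1v\|^2\lesssim n\sum_fw_f\|K'\delta_f\|_1(\delta_f^\top v)^2\le\frac{2n}\theta\sum_iv_i^2\sum_z\sum_{f\ni i}w'_f|\delta_f^\top K'\mathbf 1_z| .$$
The vector $u=K'\mathbf 1_z$ satisfies $L'u=\mathbf 1_z-u\le\mathbf 1_z$. Applying (A3) to $\{u\ge u_i\}$ and $\{u>u_i\}$ shows that the innermost sum is at most 2. ∎

**Lemma D.2.** *Under the conditions of Theorem 3,*
$$\Big\|\hat r-r+\frac1N\sum_{i=1}^N(X_i-\mathbf EX_i)\Big\|=o_{\mathbf P}(s).$$

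*Proof.* We insert the samples one at a time. Put
$$L_k=(1-k/N)L+\frac1N\sum_{i\le k}Q_i,\qquad K_k=(I+L_k)^{-1}.$$
Let $\chi_k$ indicate that $L_j\succeq L/2$ for all $j<k$. By Lemma F.1 and a union bound, $\mathbf P(\chi_N=0)=o(1/N)$. Define
$$A_k=\chi_kK_{k-1}Q_k/N,\qquad\bar A_k=\chi_kK_{k-1}L/N,\qquad Y_k=A_k-\bar A_k .$$
Let $\mathbf E_k$ denote expectation given $Q_1,\dots,Q_{k-1}$, so that $\mathbf E_kA_k=\bar A_k$. Put $a_k^2=Cn^2/(N(N-k+1))$ for a large constant $C$. Lemma D.1 with $\theta=1-(k-1)/N$ gives
$$\mathbf E_k\|A_kv\|^2\le a_k^2\|v\|^2,\qquad\|\bar A_k\|_{\rm op}\le a_k,\qquad0\le\operatorname{tr}A_k\le a_k,\qquad\|Y_k\|_{\rm op}\lesssim n^{3/2}/N .$$
Moreover, $\eta^2:=\sum_ka_k^2\lesssim n^2\log(N)/N\to0$.

Set $M_0=K$ and $M_k=(I+Y_k)^{-1}M_{k-1}$. Then $M_k=K_k$ whenever $\chi_k=1$. Fix a vector $v$, and put
$$x_k=M_kv,\qquad \Xi^2=\sum_{k=1}^N\|A_kx_{k-1}\|_{L^2}^2 .$$
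We have $x_k-x_{k-1}=-Y_kx_{k-1}+(I+Y_k)^{-1}Y_k^2x_{k-1}$. Since $A_k$ has rank at most one,
$$Y_k^2=(\operatorname{tr}A_k)A_k-A_k\bar A_k-\bar A_kA_k+\bar A_k^2 .$$
By Jensen's inequality, $\|\bar A_kx_{k-1}\|_{L^2}\le\|A_kx_{k-1}\|_{L^2}$. Hence $\|Y_k^2x_{k-1}\|_{L^2}\le4a_k\|A_kx_{k-1}\|_{L^2}$. Summing and using Cauchy–Schwarz,
$$\Big\|x_k-x_0+\sum_{j\le k}Y_jx_{j-1}\Big\|_{L^2}\le8\eta\,\Xi .\tag{4}$$
The sum in (4) is a martingale with $L^2$ norm at most $\Xi$. Thus $\|x_k-x_0\|_{L^2}\le2\Xi$ for all $k$. In turn, $\Xi\le\eta(\|x_0\|+2\Xi)$, so $\Xi\le2\eta\|x_0\|$. We conclude that for every fixed $v$ and every $k$,
$$\|(M_k-K)v\|_{L^2}\le4\eta\|Kv\|.\tag{5}$$

Now take $v=y$, so that $x_0=r$. Consider
$$Z_k:=A_kx_{k-1}-\chi_kX_k/N=A_k(x_{k-1}-r)+\chi_k(M_{k-1}-K)Q_kr/N .$$
Since $Q_k$ is independent of $M_{k-1}$, we may apply (5) to the vector $Q_kr$. Theorem 4 gives $\|X_k\|_{L^2}\lesssim\sigma$. Hence, for a constant $C'$,
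$$\Big(\sum_k\|Z_k\|_{L^2}^2\Big)^{1/2}\le2\eta\,\Xi+C'\eta s .$$
By the triangle inequality, $\Xi$ exceeds the left side by at most $O(s)$. It follows that $\Xi\lesssim s$, and that the left side is $O(\eta s)$.

The differences $Y_kx_{k-1}-\chi_k(X_k-\mathbf EX_k)/N$ equal $Z_k-\mathbf E_kZ_k$, so they are orthogonal in $L^2$. Together with (4), this gives
$$\Big\|x_N-r+\frac1N\sum_k\chi_k(X_k-\mathbf EX_k)\Big\|_{L^2}\lesssim\eta s .$$
With probability $1-o(1)$, all the $\chi_k$ equal 1 and $x_N=\hat r$. ∎

**Lemma D.3.** *Under the conditions of Theorem 3, $\frac1N\sum_i\|\hat X_i-X_i\|^2=o_{\mathbf P}(\sigma^2)$.*

*Proof.* Write $\hat X_i-X_i=\hat KQ_i(\hat r-r)+(\hat K-K)Q_ir$. When $L/2\preceq\hat L\preceq2L$, we can apply Lemma D.1 to $\hat G$ with $L'=\hat L$ and $\theta=1$. With Lemma D.2, this gives
$$\frac1N\sum_i\|\hat KQ_i(\hat r-r)\|^2\lesssim n^2\|\hat r-r\|^2=O_{\mathbf P}(n^2\sigma^2/N)=o_{\mathbf P}(\sigma^2).$$

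For the second term, $\hat K=(I+Y_N)^{-1}M_{N-1}$ when $\chi_N=1$. So (5) yields
$$\|\chi_N(\hat K-K)Q_Nr\|_{L^2}\lesssim(\eta+n^{3/2}/N)\sigma=o(\sigma).$$
By symmetry, the same bound holds for each $Q_i$, with $\chi_N$ computed after exchanging $Q_i$ and $Q_N$. These $N$ indicators all equal 1 with probability $1-o(1)$. Markov's inequality completes the proof. ∎

### D.2 The limit law

**Lemma D.4.** *For each $n$, let $Z_1,\dots,Z_N$ be i.i.d. centered vectors with covariance $\Sigma_n$ and $\|Z_1\|\le b_n$. Suppose that $b_n^2/N\to0$, that $\operatorname{tr}\Sigma_n\to1$, and that the $j$th largest eigenvalue $\pi_{jn}$ of $\Sigma_n$ tends to $\pi_j$ for each $j$. Then $\|N^{-1/2}\sum_iZ_i\|^2$ converges in law to $W$.*

*Proof.* If $\varphi$ is smooth with compact support, then the third derivatives of $x\mapsto\varphi(\|x\|^2)$ in unit directions are bounded independently of the dimension. Replace the $Z_i$ one at a time by independent $N(0,\Sigma_n)$ vectors, as in Lindeberg's method. This changes $\mathbf E\varphi(\|N^{-1/2}\sum_iZ_i\|^2)$ by $O((b_n+1)/\sqrt N)$.

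In the Gaussian case, the squared norm has the law of $\operatorname{tr}\Sigma_n+\sum_j\pi_{jn}(g_j^2-1)$. Since $\pi_{jn}\le2/j$, dominated convergence gives $\sum_j(\pi_{jn}-\pi_j)^2\to0$. So this variable tends to $W$ in $L^2$. ∎

## E Proof of Theorem 4

When the edge $f$ is sampled, $X=(w_f/p_f)(\delta_f^\top r)\phi_f$, where $w_f/p_f\asymp n/R_f$.

For the first assertion, assume $\mathbf EX\ne0$ and put $v=\mathbf EX/\|\mathbf EX\|$. The squared distance from $v$ to the line spanned by a unit vector $x$ is
$$1-(v^\top x)^2\ge1-|v^\top x|\ge\tfrac12\sum_z(|v_z|-|x_z|)^2 .$$
Take $x=\phi_f/D_f$ and average over $f$. Since $p_f\gtrsim\ell_f/n$, Lemma E.4 gives $\sigma^2\gtrsim\|\mathbf EX\|^2$. Hence $\mathbf E\|X\|^2\lesssim\sigma^2$.

For the second assertion, fix an edge $e$, and write $h=h_e$ and $R=R_e$. We have
$$\delta_e^\top r=\sum_fw_f(\delta_f^\top h)(\delta_f^\top r),\qquad\mathbf E\|X\|^2\asymp n\sum_f\frac{w_f}{R_f}D_f^2(\delta_f^\top r)^2 .$$
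By Cauchy–Schwarz, the value of $X$ at $e$ satisfies
$$\|X\|^2\lesssim n\,\frac{D_e^2}{R^2}\,S\;\mathbf E\|X\|^2,\qquad\text{where }\ S=\sum_f\ell_f\frac{(\delta_f^\top h)^2}{D_f^2}.$$
We will prove that
$$S\lesssim\log n+nR+nR^2\log n.\tag{6}$$
Pairing these three terms with the three bounds on $D_e^2$ in (A2) gives $D_e^2S/R^2\lesssim n\log n$, which proves the theorem.

Call an edge $f$ *short* if $R_f\le16D_f$, and *long* otherwise. For $\theta>0$, put
$$F_\theta=\{f\text{ short}:|\delta_f^\top h|\ge\theta D_f\}.$$
Since $|\delta_f^\top h|=|\delta_e^\top h_f|\le R_f$, this set is empty for $\theta>16$. Use $\ell(F_\theta)\le n$ for $\theta\le n^{-1/2}$, and Lemma E.2 for larger $\theta$. The contribution of the short edges to $S$ is then
$$\int_0^{16}2\theta\,\ell(F_\theta)\,d\theta\lesssim1+\int_{n^{-1/2}}^{16}\Big(\frac1\theta+\frac{R\sqrt n}{\theta^2}\Big)d\theta\lesssim\log n+nR .$$

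For the long edges, use $|\delta_f^\top h|\le R$. By Lemma E.3 and (A2), their values $D_f$ lie in $[n^{-1/2},\sqrt2]$. By the same lemma, each dyadic range of $D_f$ contributes $O(nR^2)$ to $S$. There are $O(\log n)$ such ranges, so (6) follows. ∎

### E.1 Short edges

The first lemma spreads a probability vector out until it lies below a cap $\beta$.

**Lemma E.1.** *Let $\nu$ be a probability vector and $\beta\ge0$. There is a vector $u\ge0$, continuous in $\beta$, such that $\tilde\nu=\nu-(I+L)u$ and $U=\{u>0\}$ have the following properties.*

(a) *$0\le\tilde\nu\le\beta$, with $\tilde\nu=\beta$ on $U$, and $\sum_z\tilde\nu_z\le1$. In particular, $\beta|U|\le1$ and $\|\tilde\nu\|^2\le\beta$.*

(b) *For each $\theta>0$, the short edges $f\in\partial U$ with $|\delta_f^\top u|\ge\theta D_f$ have total leverage at most $16/\theta$.*

*Proof.* Let $u$ minimize $\frac12u^\top(I+L)u-(\nu-\beta\mathbf 1_V)^\top u$ over $u\ge0$. It is the projection of $K(\nu-\beta\mathbf 1_V)$ onto a closed convex set in the norm defined by $I+L$, so it is continuous in $\beta$.

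The optimality conditions say that $\tilde\nu\le\beta$, with equality on $U$. Outside $U$ we have $(I+L)u\le0$, so $\tilde\nu\ge0$ there too. Also $\sum_z\tilde\nu_z=1-\sum_zu_z\le1$. This proves (a).

An edge as in (b) has $\ell_f\le16w_f|\delta_f^\top u|/\theta$. By (A3), $\sum_{f\in\partial U}w_f|\delta_f^\top u|=\mathbf 1_U^\top(\nu-\tilde\nu-u)\le1$. ∎

**Lemma E.2.** *For $0<\theta\le16$, we have $\ell(F_\theta)\lesssim\theta^{-2}(1+R\sqrt n/\theta)$.*

*Proof.* Let $e=\{a,b\}$. For real $t$, put $\nu_t=\mathbf 1_a-L(h-t)_+$. Where $h>t$, we have $L(h-t)_+\le Lh\le\mathbf 1_a$. Where $h\le t$, we have $L(h-t)_+\le0$. So $\nu_t$ is a probability vector. Let $u_t$ and $\tilde\nu_t$ be given by Lemma E.1 with $\beta=(\theta/8)^2$.

Divide the range of $h$ into $J=\lceil4R\sqrt n/\theta\rceil$ equal closed intervals. For one such interval $[s,t]$, put $v=(h-s)_+-(h-t)_+$. Then $\|v\|\le\sqrt nR/J\le\theta/4$ and $Lv=\nu_t-\nu_s$. Hence
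$$(I+L)(v-u_t+u_s)=v+\tilde\nu_t-\tilde\nu_s ,$$
and the right side has norm at most $\theta/2$. Taking the inner product with $\phi_f$ gives, for every edge $f$,
$$|\delta_f^\top(v-u_t+u_s)|\le\theta D_f/2 .$$

Suppose that $f\in F_\theta$ and that $h$ lies in $[s,t]$ at both endpoints of $f$. Then $\delta_f^\top v=\delta_f^\top h$, so $|\delta_f^\top u|\ge\theta D_f/4$ for $u=u_s$ or $u=u_t$. Such an edge lies inside the support of $u$ or on its boundary. By (A1) and Lemma E.1, these edges have total leverage at most $2(1/\beta+64/\theta)\lesssim\theta^{-2}$.

Any edge of $F_\theta$ not covered in this way lies in $\partial\{h>t\}$ for a division point $t$. Such an edge has $\ell_f\le16w_f|\delta_f^\top h|/\theta$. So by (A3), each division point accounts for leverage at most $16/\theta$. Altogether, $\ell(F_\theta)\lesssim J\theta^{-2}$. ∎

### E.2 Long edges

**Lemma E.3.** *Every long edge has $D_f\ge n^{-1/2}$. For each $\theta>0$, the set $F$ of long edges with $D_f\le\theta$ satisfies $\ell(F)\lesssim n\theta^2$.*

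*Proof.* Let $f=\{i,j\}$ be long. Then $\delta_f^\top K\delta_f\le\sqrt2D_f\le R_f/8$. On vectors that sum to zero, $L^+K=L^+-K$, so
$$h_f^\top\phi_f\ge\tfrac78R_f.\tag{7}$$
By (A2), the left side is at most $R_f\|\phi_f\|_1/2$. Thus $\|\phi_f\|_1\ge7/4$, which gives the first claim.

Write $K_{i\cdot}$ for row $i$ of $K$, and decompose it as
$$K_{i\cdot}=(K_{i\cdot}-K_{j\cdot})_++\min(K_{i\cdot},K_{j\cdot}).$$
The first part has Euclidean norm at most $D_f$. The second has $\ell_1$ norm $1-\|\phi_f\|_1/2\le1/8$. The same holds with $i$ and $j$ exchanged.

Assume $F\ne\emptyset$, and let $U$ be the set of endpoints of its edges. Let $\Gamma$ be the stochastic matrix such that $\Gamma v$ agrees with $v$ on $U$ and is harmonic elsewhere. Each row of $T=\Gamma K$ is a convex combination of the rows $K_{i\cdot}$ with $i\in U$. Hence $T=T_1+T_2$, where the rows of $T_1$ have Euclidean norm at most $\theta$ and the rows of $T_2$ have $\ell_1$ norm at most $1/8$.

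Let $m$ be the number of eigenvalues of $T$ with modulus at least $1/2$, counted with multiplicity. We show that $m\lesssim n\theta^2$ and that $\ell(F)\lesssim m$.

*Bounding $m$.* For complex $\zeta$ with $|\zeta|\le4$, the rows of $(I-\zeta T_2)^{-1}$ have $\ell_1$ norm at most 2. So $A(\zeta)=\zeta(I-\zeta T_2)^{-1}T_1$ satisfies $\|A(\zeta)\|_F^2\le64n\theta^2$. The function
$$\Phi(\zeta)=e^{\operatorname{tr}A(\zeta)}\det(I-A(\zeta))=e^{\operatorname{tr}A(\zeta)}\frac{\det(I-\zeta T)}{\det(I-\zeta T_2)}$$
is analytic for $|\zeta|<8$. It has $\Phi(0)=1$ and has $m$ zeros in $|\zeta|\le2$. Lemma F.2 gives $m\log2\le32n\theta^2$.

*Bounding $\ell(F)$.* Work in $\mathbb R^n$ modulo constants, with the inner product $\langle v,v'\rangle_L=v^\top Lv'$. On this space, $K$ is self-adjoint with spectrum in $[0,1]$. Also, $\Gamma$ is the orthogonal projection onto the functions harmonic outside $U$, because $v-\Gamma v$ vanishes on $U$.

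The nonzero eigenvalues of $\Gamma K\Gamma$ are eigenvalues of $T$, with at least the same multiplicity. So the spectral projection $\Pi$ of $\Gamma K\Gamma$ for $[1/2,1]$ has rank at most $m$.

For $f\in F$, we have $\Gamma h_f=h_f$ and $\|h_f\|_L^2=R_f$. By (7),
$$\tfrac78R_f\le\langle h_f,\Gamma K\Gamma h_f\rangle_L\le\tfrac12R_f+\tfrac12\|\Pi h_f\|_L^2 ,$$
so $\|\Pi h_f\|_L^2\ge\frac34R_f$. Finally, $\sum_{f\in E}w_f\langle v,h_f\rangle_L^2=\|v\|_L^2$ for every $v$. Summing this identity over an orthonormal basis of the range of $\Pi$ yields
$$\tfrac34\ell(F)\le\sum_{f\in E}w_f\|\Pi h_f\|_L^2\le m .$$
∎

### E.3 Nondegeneracy

The last lemma shows that the vectors $\phi_f$ cannot all be nearly parallel.

**Lemma E.4.** *For every unit vector $v$,*
$$\sum_f\ell_f\sum_z\Big(|v_z|-\frac{|\phi_f(z)|}{D_f}\Big)^2\gtrsim n .$$

*Proof.* Put $c_0=10^{-3}$. We distinguish two cases.

*Case 1: $\operatorname{tr}K\le c_0n$.* We have $\sum_f(\ell_f-w_f\delta_f^\top K\delta_f)=\operatorname{tr}K-1$. Each summand is nonnegative, and is at least $\frac78\ell_f$ if $f$ is long. So the long edges have total leverage at most $2c_0n$.

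Fix a vertex $z$ and apply Lemma E.1 to $\nu=\mathbf 1_z$. Choose $\beta$ to be the infimum of the caps for which $|U|\le0.99n$. By continuity, $|U|\le0.99n$ at $\beta$ itself. Moreover $\beta>0$, because the cap 0 gives $u=K\mathbf 1_z$, which is positive everywhere.

For every smaller cap, $\tilde\nu$ equals the cap at more than $0.99n$ vertices. By continuity, this also holds at $\beta$. Hence $\beta\le1/(0.99n)$ and $\|\tilde\nu-\beta\mathbf 1_V\|\le\beta\sqrt{0.01n}\le1/(4\sqrt n)$. Since $K\mathbf 1_z=u+K\tilde\nu$ and $\phi_f$ sums to zero,
$$|\phi_f(z)|=|\delta_f^\top u+\phi_f^\top(\tilde\nu-\beta\mathbf 1_V)|\le|\delta_f^\top u|+D_f/(4\sqrt n).$$

By (A1), the edges not inside $U$ have total leverage at least $0.01n$. Discard the long ones, and the short ones with $|\delta_f^\top u|\ge D_f/(4\sqrt n)$. By Lemma E.1(b), this removes leverage at most $2c_0n+64\sqrt n$. The remaining edges have leverage at least $n/200$ and satisfy $|\phi_f(z)|\le D_f/(2\sqrt n)$.

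Summing over $z$, the expression in the lemma is at least
$$\frac n{200}\sum_z\Big(|v_z|-\frac1{2\sqrt n}\Big)_+^2\ge\frac n{800}.$$

*Case 2: $\operatorname{tr}K>c_0n$.* Consider an edge $f=\{i,j\}$, and put $\rho=K_{ij}/K_{jj}$ and $g=K\mathbf 1_i-\rho K\mathbf 1_j$. Then $g_j=0$, and $(I+L)g\ge0$ away from $j$. The minimum principle gives $g\ge0$, and so $\|g\|_1=1-\rho$. Since $\pm\phi_f=g-(1-\rho)K\mathbf 1_j$, we have $D_f\le2(1-\rho)$ and $|\phi_f(j)|=(1-\rho)K_{jj}$. Therefore
$$|\phi_f(j)|/D_f\ge K_{jj}/2\qquad\text{for every edge $f$ containing }j .$$

As $K_{jj}\le1$, at least $c_0n/2$ vertices have $K_{jj}\ge c_0/2$. All but $64/c_0^2$ of them have $|v_j|\le c_0/8$. Choose a set of $\lceil c_0n/4\rceil$ vertices with both properties. By (A1), the edges meeting this set have total leverage at least $c_0n/4$. For each of these edges, the inner sum in the lemma is at least $(c_0/8)^2$. ∎

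## F Background results

**Lemma F.1** (Matrix Bernstein inequality; Tropp, 2012, Theorem 1.4). *Let $Z_i$ be independent centered symmetric $n\times n$ matrices with $\|Z_i\|_{\rm op}\le b$ and $\|\sum_i\mathbf EZ_i^2\|_{\rm op}\le v$. Then, for $\epsilon>0$,*
$$\mathbf P\Big(\Big\|\sum_iZ_i\Big\|_{\rm op}\ge\epsilon\Big)\le2n\exp\Big(-\frac{\epsilon^2/2}{v+b\epsilon/3}\Big).$$

We apply this with $Z_i=(L^+)^{1/2}(Q_i-L)(L^+)^{1/2}/N$ and $b=v=\kappa n/N$. For each $k\le N$ and $\epsilon\le1$, it shows that
$$(1-\epsilon)L\preceq(1-k/N)L+\frac1N\sum_{i\le k}Q_i\preceq(1+\epsilon)L$$
with probability at least $1-2n\exp(-\epsilon^2N/(3\kappa n))$.

**Lemma F.2** (Carleman's inequality and Jensen's formula). *Every complex square matrix $A$ satisfies $|e^{\operatorname{tr}A}\det(I-A)|\le\exp(\|A\|_F^2/2)$. If $\Phi$ is analytic on a neighborhood of $\{|\zeta|\le4\}$, satisfies $\Phi(0)=1$, and has $m$ zeros in $\{|\zeta|\le2\}$, then*
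$$m\log2\le\max_{|\zeta|=4}\log|\Phi(\zeta)| .$$
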